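# A Short Proof of the Kulkarni–Shanbhag Theorem on Harker's Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Harker gave conditions under which every solution of a variational inequality (VI) over a set $A$ solves a given quasi-variational inequality (QVI). Kulkarni and Shanbhag examined these conditions for the QVI of a generalized Nash game with a closed convex shared constraint $\mathbb C$. They proved that if a closed convex set $A$ with nonempty interior satisfies them, then $A=\mathbb C$ and $\mathbb C$ is a cartesian product. We obtain both conclusions from one short argument that uses only the definitions. It shows slightly more: if $\mathbb C$ is closed and convex, and contains the product of the players' feasible sets at a single interior point, then $\mathbb C$ equals that product. In particular, $A$ need not be assumed closed or convex.

## 1 Introduction

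In a generalized Nash game with a shared constraint, a model that goes back to Rosen [6], the players' strategies must jointly lie in a set $\mathbb C$. Under the usual convexity and smoothness assumptions, the equilibria are the solutions of a QVI whose constraint map $K$ sends a point to the product of the slices of $\mathbb C$ through it. Harker [3] gave conditions under which a QVI can be solved by solving a VI over a fixed set $A$. Facchinei et al. [2] pointed out that these conditions are hard to meet in Rosen's setting unless $\mathbb C$ is rectangular, that is, a product of one set for each player.

Kulkarni and Shanbhag [4] turned this observation into a theorem. Let $\mathbb C$ be closed and convex, and let $A$ be a closed convex set with nonempty interior that satisfies Harker's conditions for $K$. Then $A=\mathbb C$ [4, Theorem 5] and $\mathbb C$ is rectangular [4, Theorem 6]. Their proof of the first assertion compares the boundaries of $A$ and $\mathbb C$ and uses a boundary-crossing argument along a segment. Their proof of the second has five steps. It shows that the relation $y\in K(x)$ is symmetric, deduces that $K$ is locally constant on $\operatorname{int}(\mathbb C)$, and passes to global constancy through finite covers of segments. We know of no other proof.

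The proof given here looks at $K$ at just one interior point $a$. Given $c\in\mathbb C$, we exhibit a contraction towards $c$ that maps the closed set $K(a)$ into itself, which forces $c\in K(a)$. Both assertions follow at once. The proof needs no analysis of boundaries, no compactness or connectedness argument, and no result from [4] or elsewhere.

Section 2 fixes notation and Section 3 contains the proof. Section 4 recalls, for completeness, the modified QVI of [4]. Section 5 concludes.

## 2 Preliminaries

Let $\mathcal N=\{1,\dots,N\}$ be the set of players and write $\mathbb R^m=\prod_{i\in\mathcal N}\mathbb R^{m_i}$. For $x,y\in\mathbb R^m$, let $(y_i,x^{-i})$ be the point obtained from $x$ by replacing its $i$th block with $y_i$. Given $\mathbb C\subseteq\mathbb R^m$, define

$$
K_i(x^{-i}):=\{y_i\in\mathbb R^{m_i}\mid (y_i,x^{-i})\in\mathbb C\},\qquad K(x):=\prod_{i\in\mathcal N}K_i(x^{-i}).
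$$

Equivalently,

$$
y\in K(x)\iff (y_i,x^{-i})\in\mathbb C\quad\text{for all } i\in\mathcal N. \tag{1}
$$

It is immediate from (1) that $x\in K(x)$ if and only if $x\in\mathbb C$, and that $K(x)$ is closed when $\mathbb C$ is closed. We call $\mathbb C$ *rectangular* if $\mathbb C=\prod_{i\in\mathcal N}\mathbb C_i$ for some sets $\mathbb C_i\subseteq\mathbb R^{m_i}$.

For a function $F:\mathbb R^m\to\mathbb R^m$ and a set-valued map $L$, the problem $\mathrm{QVI}(L,F)$ asks for a point $x\in L(x)$ such that

$$
F(x)^T(y-x)\ge 0\qquad\text{for all } y\in L(x).
$$

The problem $\mathrm{VI}(A,F)$ is the special case $L\equiv A$.

In the game, player $i$ minimizes a $C^1$ function $\varphi_i(x_i;x^{-i})$, convex in $x_i$, over $K_i(x^{-i})$. When $\mathbb C$ is closed and convex, the generalized Nash equilibria are the solutions of $\mathrm{QVI}(K,F)$ with $F=(\nabla_{x_i}\varphi_i)_{i\in\mathcal N}$. The objective functions play no part in our proofs.

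## 3 Harker's conditions

We first recall Harker's result, in the form used in [4].

**Theorem 1 (Harker [3])** *Let $A\subseteq\mathbb R^m$ be nonempty, closed and convex, and suppose that*

*(i) $L(x)\subseteq A$ for all $x\in A$, and*

*(ii) $x\in L(x)$ for all $x\in A$.*

*Then every solution of $\mathrm{VI}(A,F)$ solves $\mathrm{QVI}(L,F)$.*

Indeed, (ii) makes a solution of the VI feasible for the QVI, and (i) says that every test point of the QVI is a test point of the VI.

When $L=K$, condition (ii) says that $A\subseteq\mathbb C$. Condition (i) then gives $K(a)\subseteq\mathbb C$ for each $a\in A$. The next theorem shows that this inclusion, at one interior point, determines $\mathbb C$.

**Theorem 2** *Let $\mathbb C\subseteq\mathbb R^m$ be closed and convex, and let $a\in\operatorname{int}(\mathbb C)$. If $K(a)\subseteq\mathbb C$, then $K(a)=\mathbb C$.*

**Proof :** Fix $c\in\mathbb C$. Since $a\in\operatorname{int}(\mathbb C)$, (1) shows that $b:=a-\varepsilon(c-a)$ lies in $K(a)$ for some small $\varepsilon>0$. Let

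$$
T(x):=\frac{x+\varepsilon c}{1+\varepsilon}.
$$

This map acts on each block separately, sends $b$ to $a$, and sends $\mathbb C$ into $\mathbb C$ by convexity.

Let $x\in K(a)$ and $i\in\mathcal N$. Since $K(a)$ is a product containing both $x$ and $b$, we have $(x_i,b^{-i})\in K(a)\subseteq\mathbb C$. Hence

$$
\big(T(x)_i,\;a^{-i}\big)=T(x_i,b^{-i})\in\mathbb C. \tag{2}
$$

By (1), this means that $T(x)\in K(a)$. So $K(a)$ contains all the iterates $T^n(b)=c+(1+\varepsilon)^{-n}(b-c)$. These converge to $c$ and $K(a)$ is closed, so $c\in K(a)$. ∎

The theorem of Kulkarni and Shanbhag now follows from a chain of inclusions.

**Theorem 3** *Let $\mathbb C\subseteq\mathbb R^m$ be closed and convex. Let $A\subseteq\mathbb R^m$ have nonempty interior and satisfy (i) and (ii) with $L=K$. Then $A=\mathbb C$ and $\mathbb C$ is rectangular.*

**Proof :** By (ii), $A\subseteq\mathbb C$. Pick $a\in\operatorname{int}(A)\subseteq\operatorname{int}(\mathbb C)$. By (i),

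$$
K(a)\subseteq A\subseteq\mathbb C.
$$

Theorem 2 makes both inclusions equalities, so $A=\mathbb C=\prod_{i\in\mathcal N}K_i(a^{-i})$. ∎

The conclusion $A=\mathbb C$ is [4, Theorem 5]. It includes the two consequences listed there: among sets with nonempty interior, no set other than $\mathbb C$ satisfies the conditions, and if $\mathbb C$ fails them then so does every other. The case $A=\mathbb C$ is [4, Theorem 6], whose hypotheses make $\mathbb C$ closed and convex with nonempty interior. Conversely, if $\mathbb C$ is rectangular, then $K(x)=\mathbb C$ for all $x\in\mathbb C$, so $A=\mathbb C$ satisfies (i) and (ii).

We add two remarks on the proof. First, it does not need $A$ to be closed or convex, and it uses (i) at only one point. It also uses the interior of $A$ only to find a point of $A\cap\operatorname{int}(\mathbb C)$.

Second, the individual ingredients have precedents. Exchanging blocks inside the product $K(a)$ is also the basis of Steps 2 and 3 in the proof of [4, Theorem 6], and the choice of $b$ amounts to the easy half of [4, Lemma 3(d)]. Comparing slices of a convex set by averaging points on opposite sides of a base point is a standard device; compare the result of Deutsch and Singer [1] on set-valued maps with convex graph. Iterating an inclusion and then invoking closedness is familiar from Rådström's cancellation lemma [5]. Our contribution is the invariance of $K(a)$ expressed by (2), which removes the need to compare the values of $K$ at different points.

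The remaining hypotheses of Theorem 3 cannot be dropped. In each example below there are two players with scalar strategies, $A$ satisfies (i) and (ii) with $L=K$, $A\neq\mathbb C$, and $\mathbb C$ is not rectangular.

**Example 1.** (The interior condition; compare [4, Example 2].) Let $\mathbb C=\{x\in\mathbb R^2\mid x_1\le 2x_2,\ x_2\le 2x_1\}$, a closed convex cone with nonempty interior. It meets each axis only at the origin, so $K(0)=\{0\}$. Take $A=\{0\}$. □

**Example 2.** (Convexity of $\mathbb C$.) Let $\mathbb C=[0,1]^2\cup[2,3]^2$ and $A=[0,1]^2$. Then $\mathbb C$ is closed and $K(x)=A$ for all $x\in A$. □

**Example 3.** (Closedness of $\mathbb C$.) Let $A$ be the open unit square and let $\mathbb C$ be $A$ together with one of its corners. Then $\mathbb C$ is convex and $K(x)=A$ for all $x\in A$. □

## 4 Harker's conditions and the modified QVI

Kulkarni and Shanbhag also showed that the obstruction in Theorem 3 disappears when $K(\cdot)$ is replaced by $K(\cdot)\cap\mathbb C$. Their proof of this is already short and is independent of Section 3's main argument. We recall it without any claim of novelty.

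**Proposition 4 ([4, Proposition 8])** *The problems $\mathrm{QVI}(K,F)$ and $\mathrm{QVI}(K\cap\mathbb C,F)$ have the same solutions.*

**Proof :** In both problems, $x$ is feasible exactly when $x\in\mathbb C$. The second problem has fewer test points, so every solution of the first solves it. Conversely, let $x$ solve the second and let $y\in K(x)$. Each point $(y_i,x^{-i})$ lies in $\mathbb C$ by (1), and in $K(x)$ because $K(x)$ is a product containing $x$ and $y$. Testing against this point gives $F_i(x)^T(y_i-x_i)\ge0$, where $F_i$ is the $i$th block of $F$. Summing over $i$ gives $F(x)^T(y-x)\ge0$. ∎

For nonempty closed convex $\mathbb C$, the set $A=\mathbb C$ satisfies (i) and (ii) with $L=K\cap\mathbb C$. Theorem 1 and Proposition 4 therefore show that every solution of $\mathrm{VI}(\mathbb C,F)$ solves $\mathrm{QVI}(K,F)$. This is the result of Facchinei et al. [2, Theorem 2.1], recovered in this way in [4, Theorem 9].

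## 5 Concluding remarks

For a closed convex shared constraint and a set $A$ with nonempty interior, the two parts of the Kulkarni–Shanbhag theorem are the two equalities in $K(a)=A=\mathbb C$. Both come from one contraction that leaves $K(a)$ invariant. The argument also locates the failure of Harker's conditions: if $\mathbb C$ is closed, convex and not rectangular, then $K(a)$ contains a point outside $\mathbb C$ for *every* interior point $a$. Finally, the proofs of Theorems 2 and 3 make no use of dimension. They hold verbatim for finitely many players whose strategies lie in real topological vector spaces.
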